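\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\W}{\mathcal{W}}\newcommand{\A}{\mathcal{A}}\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}\newcommand{\cO}{\mathcal{O}}\newcommand{\cL}{\mathcal{L}}
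\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{\widetilde{f}}\newcommand{\rate}{\mathcal{R}}
\newcommand{\DReg}{\textnormal{D-Regret}}\newcommand{\SReg}{\textnormal{S-Regret}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Online Learning with Memory Is Equivalent to Memoryless Learning:\\
Minimax Dynamic Policy Regret under Unknown Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic policy regret of Online Convex Optimization (OCO) with memory. \citet{zhao23} proved the bound $\cO(\sqrt{\lambda T(1+P_T)}+\lambda P_T)$, where $\lambda$ is the memory parameter and $P_T$ is the path length of the comparators. We give a single algorithm that retains this bound and improves it in two ways. First, $\lambda T$ is replaced by a data-dependent quantity that is small when gradients cancel. Second, for strongly convex losses the regret drops to $\cO(\lambda\log(e+T/\lambda)+\lambda^{2/3}T^{1/3}P_T^{2/3}+\lambda P_T)$, although the algorithm is not told the curvature. The best previous bound for such losses requires the curvature and has an extra factor $\log^{2/3}T$. We prove a lower bound on the policy regret that matches ours up to an \emph{absolute constant} in all parameters. Both directions come from black-box reductions. They show that, for every norm and every convex domain, OCO with memory has the same minimax dynamic regret as a shorter memoryless game, up to absolute constants. As an application, we remove all logarithmic factors from the dynamic policy regret of online non-stochastic control with convex costs.
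\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO), a learner repeatedly picks a point $\bw_t$ from a convex set $\W$ and then pays a convex loss chosen by an adversary. In many decision problems an action keeps affecting the loss for some time. OCO with memory \citep{merhav02,anava15} models this by charging $f_t(\bw_{t-m},\ldots,\bw_t)$ in round $t$. For changing environments, \citet{zhao23} proposed to measure performance by the \emph{dynamic policy regret}
\[
\DReg_T(\bv_{1:T})=\sum_{t=1}^T f_t(\bw_{t-m:t})-\sum_{t=1}^T f_t(\bv_{t-m:t}),
\]
where $\bv_1,\ldots,\bv_T\in\W$ is an arbitrary comparator sequence with path length $P_T=\sum_{t=2}^T\norm{\bv_t-\bv_{t-1}}$. For losses that are $L$-Lipschitz in each argument, their main theorem gives
\begin{equation}\label{eq:scream}
\DReg_T(\bv_{1:T})\le\cO\big(\sqrt{\lambda T(1+P_T)}+\lambda P_T\big),\qquad\lambda=m^2L.
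\end{equation}

The central difficulty is the \emph{switching cost} $\lambda\sum_t\norm{\bw_t-\bw_{t-1}}$. Adaptive learners react quickly to data, and quick reactions are expensive under memory. Existing solutions redesign the learner and track the movement of each of its components. This has been done separately for dynamic regret \citep{zhang21,zhao23}, for gradient-dependent bounds \citep{qiu26,jacobsen26}, and for strongly convex losses of known curvature \citep{li26}.

We show that no redesign is needed. Two copies of an \emph{arbitrary} memoryless learner, playing in turns and fed with corrected gradients, pay for the switching cost out of their ordinary regret. Conversely, any memoryless game embeds exactly into a game with memory.

Let $G$ bound the gradients of the unary losses $\ft_t(\bw)=f_t(\bw,\ldots,\bw)$, and let $D$ be the diameter of $\W$. Our contributions are the following.
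\begin{itemize}
\item We determine the minimax dynamic policy regret for $\mu$-strongly convex unary losses, including $\mu=0$. For $T\ge7\lambda/G$, $P_T\le DGT/\lambda$ and $\mu\le G/(14D)$ it equals
\[
\min\left\{\sqrt{\lambda GTD(D+P_T)},\ \ \frac{\lambda G}{\mu}\ln\Big(e+\frac{\mu^2D^2T}{\lambda G}\Big)+\Big(\frac{\lambda^2G^2TP_T^2}{\mu}\Big)^{1/3}\right\}
\]
up to absolute constants. One algorithm attains this rate without knowing $\mu$, $P_T$ or $T$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item The same algorithm adapts to cancellation among gradients. For smooth stochastic losses, the $\sqrt T$ term of its regret does not depend on the memory (Corollary~\ref{cor:stoch}).
\item For every norm and domain, the game with memory is equivalent, up to absolute constants, to online linear optimization with $GT/\lambda$ rounds and gradients of size $\lambda$ (Theorem~\ref{thm:equiv}).
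\item For online non-stochastic control we obtain $\cO(\sqrt{T(1+P_T)})$ dynamic policy regret, with no logarithmic factors and no dependence on the length of the controller (Theorem~\ref{thm:control}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:memory} and~\ref{sec:control} state the results for memory and for control, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Related Work}\label{sec:related}
\paragraph{OCO with Memory.} \citet{anava15} bounded the static policy regret through the switching cost, and \citet{kumar23} gave static lower bounds. The bound \eqref{eq:scream} is Theorem~4 of \citet{zhao23}; see also \citet{zhang21}. \citet{qiu26} and \citet{jacobsen26} replace $\lambda T$ by $\sum_t(\norm{\bg_t}^2+\lambda\norm{\bg_t})$ up to logarithms, where $\bg_t$ is the observed gradient. They also treat time-varying $\lambda$, together with unbounded domains and subintervals respectively, which we do not.

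The closest result is due to \citet{li26}, who study switching costs with strongly convex losses. For known $\mu$, constant $G,D,\mu$, and $\lambda\ge1$, they prove the dynamic bound $\cO(\lambda\log T+\lambda^{2/3}T^{1/3}P_T^{2/3}\log^{2/3}T)$ and a lower bound without the factor $\log^{2/3}T$. They obtain strongly adaptive guarantees as well.

\paragraph{Online Non-stochastic Control.} \citet{agarwal19} reduced this problem to OCO with memory, and \citet{zhao23} obtained $\widetilde{\cO}(\sqrt{T(1+P_T)})$ dynamic policy regret for convex costs. \citet{baby22lqr} proved faster rates for fixed quadratic costs.

\paragraph{Dynamic Regret.} Without memory, the optimal rate is $\sqrt{T(1+P_T)}$ for convex losses \citep{zinkevich03,zhang18}. For strongly convex losses it is $1+T^{1/3}P_T^{2/3}$ up to logarithms \citep{baby22,wang26a,wang26b}.

\paragraph{More Discussions.} Several of our ingredients are known. Linearizing a jointly convex loss with memory produces delayed feedback \citep{mhaisen24,abdullah26}, and delay can be handled by interleaved copies of a learner \citep{weinberger02}. Ending an epoch when its gradient sum becomes large is due to \citet{zcp22} and \citet{qiu26}. Our losses need not be jointly convex. We apply the first two ideas to the switching cost between epochs, and find that the combination loses only a constant factor for every learner. To our knowledge, neither this reduction nor its converse has appeared before.

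Our memoryless learner combines the weighting over learning rates of MetaGrad \citep{vanerven16}, the covering intervals of \citet{daniely15}, and the tree prior of \citet{willems95} and \citet{veness13}. Its analysis uses an adaptive dyadic partition in the manner of \citet{birman67}, with a stopping rule similar to that of \citet{baby22}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Problem Setup.} Fix a norm $\norm{\cdot}$ on $\R^d$ with dual $\norm{\cdot}_*$. In round $t$ the learner plays $\bw_t\in\W$ and pays $f_t(\bw_{t-m:t})$. By convention, $\bw_t=\bw_1$ and $\bv_t=\bv_1$ for $t\le0$. Our algorithms observe only one (sub)gradient $\bg_t=\nabla\ft_t(\bw_t)$ per round. Our lower bounds allow the learner to observe all of $f_t$.

\paragraph{Assumptions.} We keep the three assumptions of \citet{zhao23}, stated here for a general norm.
\begin{assumption}\label{a:lip}
Each $f_t:\W^{m+1}\to\R$ is $L$-Lipschitz in each of its $m+1$ arguments.
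\end{assumption}
\begin{assumption}\label{a:grad}
Each unary loss $\ft_t$ is convex, and $\norm{\nabla\ft_t(\bw)}_*\le G$ on $\W$.
\end{assumption}
\begin{assumption}\label{a:dom}
The set $\W$ is convex and compact, contains $\mathbf 0$, and has diameter $D>0$.
\end{assumption}
We write $\lambda=m^2L$ and $\Lambda=\max\{\lambda,G\}$. Assumption~\ref{a:lip} makes $\ft_t$ Lipschitz with constant $(m+1)L$, so the relevant range is $G\le(m+1)L$. In that range $\lambda\le\Lambda\le2\lambda$ whenever $m\ge1$.

In the Euclidean norm, $\ft_t$ is \emph{$\mu$-strongly convex} if $\ft_t(\bv)\ge\ft_t(\bw)+\inner{\nabla\ft_t(\bw)}{\bv-\bw}+\frac\mu2\norm{\bv-\bw}^2$ on $\W$. This forces $\mu\le2G/D$. The symbols $C$, $c$, $\lesssim$ and $\asymp$ involve absolute constants only.

\paragraph{From Memory to Switching Cost.} Define the regret with switching cost by
\[
\SReg_T(\bv_{1:T})=\sum_{t=1}^T\big(\ft_t(\bw_t)-\ft_t(\bv_t)\big)+\lambda\sum_{t=2}^T\norm{\bw_t-\bw_{t-1}}.
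\]
Assumption~\ref{a:lip} gives $|f_t(\bw_{t-m:t})-\ft_t(\bw_t)|\le L\sum_{i=1}^m\norm{\bw_t-\bw_{t-i}}$. Summed over $t$, this is at most $\lambda\sum_t\norm{\bw_t-\bw_{t-1}}$. The same holds for the comparators, so
\begin{equation}\label{eq:DS}
\DReg_T(\bv_{1:T})\le\SReg_T(\bv_{1:T})+\lambda P_T.
\end{equation}

\section{OCO with Memory}\label{sec:memory}
We first develop the reduction, then supply it with a memoryless learner, and finally show that the result is optimal.

\subsection{A Gentle Start: switching cost as a linear loss}
Take any decisions $\bx_1,\ldots,\bx_N$. For $2\le k\le N$, choose $\bz_k$ such that
\begin{equation}\label{eq:z}
\norm{\bz_k}_*\le1,\qquad\inner{\bz_k}{\bx_k-\bx_{k-1}}=\norm{\bx_k-\bx_{k-1}},
\end{equation}
and put $\bz_1=\bz_{N+1}=\mathbf0$. For any $\bu_1,\ldots,\bu_N$, summation by parts gives
\begin{equation}\label{eq:parts}
\begin{split}
\sum_{k=1}^N\inner{\bz_k-\bz_{k+1}}{\bx_k-\bu_k}
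&=\sum_{k=2}^N\inner{\bz_k}{(\bx_k-\bx_{k-1})-(\bu_k-\bu_{k-1})}\\
&\ge\sum_{k=2}^N\norm{\bx_k-\bx_{k-1}}-\sum_{k=2}^N\norm{\bu_k-\bu_{k-1}}.
\end{split}
\end{equation}
Thus the learner's movement in excess of the comparators' is at most an ordinary regret, taken with respect to the bounded linear losses $\bz_k-\bz_{k+1}$.

\subsection{Challenge: circular feedback and large corrections}
Inequality \eqref{eq:parts} suggests adding $\lambda(\bz_k-\bz_{k+1})$ to the $k$-th gradient. There are two obstacles. First, $\bz_{k+1}$ depends on $\bx_{k+1}$, which the learner computes only after receiving that gradient. We break this circle by letting a second copy of the learner produce $\bx_{k+1}$. Second, the correction may be much larger than a gradient. We therefore hold each decision until the accumulated gradient has size $\Lambda$.

Algorithm~\ref{alg:relay} combines the two steps. Its input $\A$ is any online learner on $\W$ for linear losses of dual norm at most one.

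\begin{algorithm}[t]
\caption{\textbf{Relay}}\label{alg:relay}
\begin{algorithmic}[1]
\REQUIRE two copies $\A_0,\A_1$ of a memoryless learner $\A$; parameters $\lambda$ and $\Lambda$
\STATE Set $\bz_1=\mathbf0$
\FOR{epoch $k=1,2,\ldots$}
\STATE Obtain $\bx_k$ from $\A_{k\bmod2}$
\IF{$k\ge2$}
\STATE Choose $\bz_k$ as in \eqref{eq:z}
\STATE Send $\ba_{k-1}=\big(\bh_{k-1}+\lambda(\bz_{k-1}-\bz_k)\big)/(4\Lambda)$ to $\A_{(k-1)\bmod2}$
\ENDIF
\STATE Set $\bh_k=\mathbf0$
\WHILE{$\norm{\bh_k}_*<\Lambda$}
\STATE In the next round $t$, play $\bw_t=\bx_k$ and add $\bg_t$ to $\bh_k$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\I_1,\ldots,\I_N$ be the epochs that partition the first $T$ rounds. For the last one, which may be unfinished, define $\ba_N=(\bh_N+\lambda\bz_N)/(4\Lambda)$. This vector influences none of $\bx_1,\ldots,\bx_N$, so we may regard it as the final input of its copy. Every finished epoch has $\sum_{t\in\I_k}\norm{\bg_t}_*\ge\Lambda$. Hence
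\begin{equation}\label{eq:V}
V_T\triangleq\Lambda^2N\le\Lambda^2+\Lambda\sum_{t=1}^T\norm{\bg_t}_*\le\Lambda^2+\Lambda GT.
\end{equation}
The quantity $V_T$ counts how often the cumulative gradient travels a distance $\Lambda$. It can be far below the bounds in \eqref{eq:V} when gradients cancel.

\begin{theorem}\label{thm:reduction}
Under Assumptions~\ref{a:grad} and~\ref{a:dom}, for any norm, any $\lambda\ge0$ and any learner $\A$, Relay has $\norm{\ba_k}_*\le1$ for all $k$. For any $\bv_{1:T}\in\W^T$ and any choice of $\bu_k\in\{\bv_t:t\in\I_k\}$,
\[
\sum_{t=1}^T\inner{\bg_t}{\bw_t-\bv_t}+\lambda\sum_{t=2}^T\norm{\bw_t-\bw_{t-1}}\le4\Lambda\sum_{k=1}^N\inner{\ba_k}{\bx_k-\bu_k}+4\Lambda P_T.
\]
\end{theorem}
The proof is in Appendix~\ref{app:reduction}. The sum on the right is the total regret of the two copies. Each copy faces a subsequence of $\bv_{1:T}$, whose path length is at most $P_T$. No stability or continuity of $\A$ is required.

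\subsection{Adapting to Curvature: an ensemble of local learners}\label{sec:arbor}
In this subsection the norm is Euclidean. By Theorem~\ref{thm:reduction} we may design $\A$ with no regard for its movement. The memoryless bounds for strongly convex losses cited in Section~\ref{sec:related} lose logarithmic factors, so we construct a learner that avoids them. We call it \textbf{Arbor}. Here $k$ counts the steps of a single copy, and $\bx_k=\mathbf0$ for $0\le k<16$.

\paragraph{Intervals and Rates.} A \emph{dyadic interval} is a set of integers $I=[s,s+|I|)$, where $|I|$ is a power of two and $s$ is a positive multiple of $|I|$. Halving arranges these intervals into binary trees with \emph{roots} $[2^\ell,2^{\ell+1})$. Let $I^-=[s-|I|,s)$, and let $\bar\bx_I$ be the mean of $\bx_k$ over $k\in I^-$. For each integer $j\ge2$ we use the rate $\eta_j=2^{-j}/D$ from step $4^j$ onwards.

\paragraph{Base-algorithm.} There is a base-learner $e=(j,I,i)$ for each $j\ge2$, each dyadic $I\subseteq[4^j,\infty)$ and each integer $i\ge0$. Its radius is
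\[
R=\min\Big\{D,\ \frac{2^i}{\eta_j\sqrt{|I|}}\Big\}.
\]
During $I$ it runs projected gradient descent on $\{\bx\in\W:\norm{\bx-\bar\bx_I}\le R\}$, started at $\bar\bx_I$, with step size $R/\sqrt{|I|}$. Its decisions are denoted by $\bp_{k,e}$. Only $\cO(\log^2k)$ distinct runs are active at step $k$.

\paragraph{Meta-algorithm.} Define
\[
E_k(e)=\prod_{s\in I,\,s\le k}\big(1+\eta_j\inner{\ba_s}{\bx_s-\bp_{s,e}}\big),\qquad Y_k(j,I)=\sum_{i\ge0}2^{-i-1}E_k(j,I,i).
\]
Put $Z_k(j,I)=Y_k(j,I)$ if $|I|=1$. If $I$ has halves $I'$ and $I''$, put
\begin{equation}\label{eq:tree}
Z_k(j,I)=\tfrac12Y_k(j,I)+\tfrac12Z_k(j,I')Z_k(j,I'').
\end{equation}
These quantities are positive, and they equal one until $I$ begins. Let $Z_k(j)$ be the product of $Z_k(j,I)$ over the roots $I\subseteq[4^j,\infty)$. With $J_k=\lfloor\log_4k\rfloor$, define the potential $\Phi_k=\sum_{j=2}^{J_k}2^{j-J_k-1}Z_k(j)$.

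In \eqref{eq:tree} and in the product over roots, at most one factor changes at step $k$. Therefore
\begin{equation}\label{eq:affine}
\Phi_k=\sum_{j=2}^{J_k}2^{j-J_k-1}Z_{k-1}(j)+\sum_{e\text{ active}}\omega_{k,e}\inner{\ba_k}{\bx_k-\bp_{k,e}},
\end{equation}
where the weights $\omega_{k,e}>0$ are determined by the first $k-1$ steps. For $k\ge16$, Arbor plays $\bx_k=\sum_e\omega_{k,e}\bp_{k,e}/\sum_e\omega_{k,e}$, which makes the last sum vanish.

The tree prior charges only a constant for each interval of a partition. Starting at $\bar\bx_I$ lets a new base-learner inherit the accuracy that the ensemble has already reached. Together, these two features remove the logarithmic cost of a restart.

\begin{proposition}\label{prop:arbor}
Let $\norm{\ba_k}\le1$ for all $k$. For every $n$ and every $\bu_{1:n}\in\W^n$ of path length at most $P$, Arbor satisfies
\begin{equation}\label{eq:arbor1}
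\sum_{k=1}^n\inner{\ba_k}{\bx_k-\bu_k}\le C\sqrt{nD(D+P)},
\end{equation}
and, simultaneously for all $\nu\in(0,1/D]$,
\begin{equation}\label{eq:arbor2}
\sum_{k=1}^n\inner{\ba_k}{\bx_k-\bu_k}\le\nu\sum_{k=1}^n\norm{\bx_k-\bu_k}^2+\frac C\nu\ln(e+n\nu^2D^2)+C\Big(\frac{nP^2}\nu\Big)^{1/3}.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:arbor}.

\paragraph{Overall Algorithm.} We run Relay with $\A$ equal to Arbor. The only inputs are $\W$, $G$ and $\lambda$. To state the guarantee, let
\[
\rate_\mu(V,P)=\min\left\{\sqrt{VD(D+P)},\ \ \frac{\Lambda G}\mu\ln\Big(e+\frac{\mu^2D^2V}{\Lambda^2G^2}\Big)+\Big(\frac{\Lambda GVP^2}\mu\Big)^{1/3}\right\},
\]
where the second entry is $+\infty$ if $\mu=0$.

\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumptions~\ref{a:lip}--\ref{a:dom} hold in the Euclidean norm, and that the unary losses are $\mu$-strongly convex for some unknown $\mu\ge0$. For every $T$ and every $\bv_{1:T}\in\W^T$, Relay with Arbor guarantees
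\[
\DReg_T(\bv_{1:T})\le C\,\rate_\mu(V_T,P_T)+5\Lambda P_T.
\]
Moreover, $\SReg_T(\bv_{1:T})\le C\,\rate_\mu(V_T,P_T)+4\Lambda P_T$ for any switching-cost coefficient $\lambda\ge0$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}[Convex losses]
If $T\ge\Lambda/G$, then $V_T\le2\Lambda GT$, and the case $\mu=0$ recovers \eqref{eq:scream}. For smaller $T$ the learner never moves, and \eqref{eq:scream} is trivial. By \eqref{eq:V}, when $\Lambda\le2\lambda$ the theorem also recovers the full-horizon bounds of \citet{qiu26} and \citet{jacobsen26} in terms of $D$, $P_T$ and $\sum_t\norm{\bg_t}$, for fixed $\lambda$ and without their logarithmic factors.
\end{remark}

\begin{remark}[Strongly convex losses]
Treat $G$, $D$ and $\mu>0$ as constants, and let $\lambda\ge1$ and $\lambda(1+P_T)\le T$. Then both regrets are
\[
\cO\big(\lambda\log(e+T/\lambda)+\lambda^{2/3}T^{1/3}P_T^{2/3}\big).
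\]
This closes the gap between the upper and lower bounds of \citet[Theorems~8 and~4]{li26}, and it does so without knowledge of $\mu$.
\end{remark}

The next corollary illustrates the gain from $V_T$. Its proof is in Appendix~\ref{app:stoch}.

\begin{corollary}\label{cor:stoch}
In the setting of Theorem~\ref{thm:main}, let the losses be random. Let $\phi_1,\ldots,\phi_T$ be fixed convex $\beta$-smooth functions on $\R^d$ with global minimizers $\bv_t\in\W$. Suppose that, given the past, $\ft_t$ has mean $\phi_t$, and $\bg_t$ has mean $\nabla\phi_t(\bw_t)$ and variance at most $\sigma^2$. Then, with $\Pi=D(D+P_T)$,
\[
\E[\DReg_T(\bv_{1:T})]\lesssim\sigma\sqrt{\Pi T}+(\beta\Lambda^2\Pi^2T)^{1/3}+\Lambda(D+P_T).
\]
\end{corollary}
The $\sqrt T$ term is free of the memory parameter. When the gradients have size about $\sigma$, a bound based on $\lambda\sum_t\norm{\bg_t}$ gives $\sqrt{\lambda\sigma\Pi T}$ in its place.

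\subsection{Optimality: embedding a memoryless game}
The lower bounds of \citet{zhao23} and \citet{li26} concern $\SReg_T$. Since \eqref{eq:DS} is one-sided, they do not directly bound the policy regret from below. We obtain such a bound from a converse to Theorem~\ref{thm:reduction}.

Assume that $m\ge1$ and $G\le(m+1)L$, and set
\[
q=\Big\lfloor\frac{m+1}2\Big\rfloor,\qquad\Gamma=q^2L,\qquad b=\Big\lceil\frac{qL}G\Big\rceil+1,\qquad\Delta=bq.
\]
Since $m/2\le q\le m$ and $G\le3qL$, we have
\begin{equation}\label{eq:scales}
\lambda/4\le\Gamma\le\lambda,\qquad\Gamma/G\le\Delta\le7\Gamma/G.
\end{equation}

\begin{lemma}\label{lem:embed}
Let $F_1,\ldots,F_n$ be convex functions on $\W$ with gradients of dual norm at most $\Gamma$. There are losses $f_1,\ldots,f_{n\Delta}$ satisfying Assumptions~\ref{a:lip} and~\ref{a:grad} with the following properties.
\begin{enumerate}
\item[(i)] In the $k$-th block of $\Delta$ rounds, $f_t$ is determined by $F_k$, and $\ft_t=F_k/\Delta$.
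\item[(ii)] For any learner, $\sum_tf_t(\bw_{t-m:t})\ge\sum_kF_k(\bx_k)$, where $\bx_k$ is an average of decisions made before any loss of block $k$ is revealed.
\item[(iii)] For any $\bu_{1:n}$ there is a sequence $\bv_{1:n\Delta}$ of the same path length, equal to $\bu_n$ on the last block, with $\sum_tf_t(\bv_{t-m:t})=\sum_kF_k(\bu_k)$.
\end{enumerate}
\end{lemma}

The construction uses the memory to move the loss of a whole block onto decisions made before the block began, even when $\Delta$ is much larger than $m$. It has two consequences.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $G\le(m+1)L$, $T\ge7\lambda/G$, $0\le\mu\le G/(14D)$ and $0\le P\le DGT/\lambda$. Let $\W=[-D/2,D/2]$. For every learner, possibly randomized, there are losses satisfying Assumptions~\ref{a:lip} and~\ref{a:grad} with $\mu$-strongly convex unary losses, and comparators with $P_T\le P$, such that
\[
\E[\DReg_T(\bv_{1:T})]\ge c\,\rate_\mu(\Lambda GT,P).
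\]
\end{theorem}
In this range $V_T\le2\Lambda GT$. Also $\Lambda P\le2DGT\le G^2T/\mu$, which implies $\Lambda P\lesssim\rate_\mu(\Lambda GT,P)$. Hence Theorem~\ref{thm:main} is minimax optimal in $m,L,G,D,\mu,T$ and $P$ jointly. At $P=DGT/\lambda$ the regret is already of order $GDT$, so the range contains every path length for which sublinear regret is possible.

The second consequence holds in any geometry. Let $\mathfrak M_T(P)$ be the minimax dynamic policy regret of deterministic learners under Assumptions~\ref{a:lip} and~\ref{a:grad}, against comparators of path length at most $P$. Let $\mathfrak L_n(P)$ be the corresponding minimax regret for $n$ memoryless linear losses of dual norm at most one.

\begin{theorem}\label{thm:equiv}
Let $m\ge1$, $G\le(m+1)L$, $T\ge7\lambda/G$ and $n=\lceil GT/\lambda\rceil$. For every norm, every $\W$ satisfying Assumption~\ref{a:dom}, and every $P\in[0,Dn]$,
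\[
\frac{\lambda}{56}\,\mathfrak L_n(P)\le\mathfrak M_T(P)\le36\lambda\,\mathfrak L_n(P).
\]
\end{theorem}
The three statements of this subsection are proved in Appendices~\ref{app:embed}--\ref{app:equiv}.

\section{Online Non-stochastic Control}\label{sec:control}
\paragraph{Problem Setting.} A known system evolves as $x_{t+1}=Ax_t+Bu_t+w_t$ from $x_1=0$. The disturbances $w_t$ and the costs $c_t(x_t,u_t)$ are adversarial, and $w_t=0$ for $t\le0$. A disturbance-action controller \citep{agarwal19} with parameter $M_t=(M_t^{[1]},\ldots,M_t^{[H]})$ plays $u_t=-Kx_t+\sum_{i=1}^HM_t^{[i]}w_{t-i}$. The following conditions are implied by those of \citet[Theorem~7]{zhao23}.

\begin{assumption}\label{a:control}
For some $\gamma\in(0,1)$ we have $\norm{w_t}_2\le W$, $\norm B_{\mathrm{op}}\le\kappa_B$, $\norm K_{\mathrm{op}}\le\kappa$, and $\norm{(A-BK)^j}_{\mathrm{op}}\le\kappa^2(1-\gamma)^j$ for all $j\ge0$. Each $c_t$ is convex, and its partial gradients have norm at most $G_cR$ when $\norm x_2,\norm u_2\le R$. The parameters lie in $\M=\{M:\norm{M^{[i]}}_{\mathrm{op}}\le\kappa_B\kappa^3(1-\gamma)^i\text{ for all }i\}$.
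\end{assumption}

\paragraph{Dynamic Policy Regret.} Since Theorem~\ref{thm:reduction} accepts any norm and any learner, we can adapt both to the shape of $\M$. We run Relay in the norm $\sum_i\norm{M^{[i]}}_{\mathrm F}$ and let $\A$ consist of one instance of Arbor for each block $M^{[i]}$. The memory is not truncated.

\begin{theorem}\label{thm:control}
Under Assumption~\ref{a:control}, let $(x_t^*,u_t^*)$ be the trajectory generated by any $M_1^*,\ldots,M_T^*\in\M$, and let $P_T=\sum_{t=2}^T\norm{M_t^*-M_{t-1}^*}_{\mathrm F}$. The controller above satisfies
\[
\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^*,u_t^*)\le C'\sqrt{T(1+P_T)},
\]
where $C'$ depends on $W,\kappa,\kappa_B,\gamma,G_c$ and the dimensions of the system, but not on $T$ or $H$.
\end{theorem}
This removes the polylogarithmic factor from Theorem~7 of \citet{zhao23}. The proof is in Appendix~\ref{app:control}.

\section{Conclusion}\label{sec:conclusion}
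Up to absolute constants, memory shortens the horizon to $GT/\lambda$ and enlarges the gradients to size $\lambda$. This equivalence gave us the minimax dynamic policy regret for convex and strongly convex losses, attained by one algorithm that does not know the curvature. Our method does not give fast rates for exp-concave losses, because the corrections $\bz_k-\bz_{k+1}$ may point in directions where such losses are flat. It also relies on gradient feedback, and so does not cover bandits.

\appendix
\section{Preliminaries}
We use two standard facts. The first is Khintchine's inequality: a sum of $\ell$ independent uniform signs has expected absolute value at least $\sqrt{\ell/2}$. The second is the dynamic regret of gradient descent.

\begin{lemma}[\citealp{zinkevich03}; Theorem~10 of \citealp{zhao23}]\label{lem:ogd}
Run projected gradient descent with step size $\alpha$ on a closed convex set of Euclidean diameter at most $D'$, with $\norm{\ba_k}_2\le1$. For any $\bu_{1:n}$ in that set with path length $P$, the iterates $\bp_k$ satisfy
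\[
\sum_{k=1}^n\inner{\ba_k}{\bp_k-\bu_k}\le\frac{\alpha n}2+\frac{D'^2+2D'P}{2\alpha}.
\]
\end{lemma}

\section{Omitted Details for Section~\ref{sec:memory} (OCO with Memory)}
\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}
\begin{proof}
Within an epoch, every proper prefix of the gradients has a sum of norm less than $\Lambda$. Thus $\norm{\bh_k}_*\le\Lambda+G\le2\Lambda$, every suffix sum has norm at most $3\Lambda$, and $\norm{\ba_k}_*\le(2\Lambda+2\lambda)/(4\Lambda)\le1$.

Let $\bu_k=\bv_{t_k}$ with $t_k\in\I_k$. Then
\[
\sum_{t\in\I_k}\inner{\bg_t}{\bw_t-\bv_t}=\inner{\bh_k}{\bx_k-\bu_k}+\sum_{t\in\I_k}\inner{\bg_t}{\bv_{t_k}-\bv_t}.
\]
Expand $\bv_{t_k}-\bv_t$ into increments $\bv_{s+1}-\bv_s$. In the last sum, such an increment is paired with a prefix sum of the gradients if $s<t_k$, and with minus a suffix sum if $s\ge t_k$. Over all epochs, these sums therefore total at most $3\Lambda P_T$.

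The learner moves only between epochs, and $\bu_{1:N}$ is a subsequence of $\bv_{1:T}$. So \eqref{eq:parts} gives
\[
\lambda\sum_{t=2}^T\norm{\bw_t-\bw_{t-1}}\le\lambda\sum_{k=1}^N\inner{\bz_k-\bz_{k+1}}{\bx_k-\bu_k}+\lambda P_T.
\]
Add the two estimates and use $\bh_k+\lambda(\bz_k-\bz_{k+1})=4\Lambda\ba_k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:arbor}}\label{app:arbor}
We first analyze a single rate.
\begin{lemma}\label{lem:rate}
Let $j\ge2$, $\eta=\eta_j$ and $n\ge4^j$. Let $\bu_{1:n}\in\W^n$ have path length at most $P$, and put $Q=\sum_{k=1}^n\norm{\bx_k-\bu_k}^2$. Then
\[
\sum_{k=4^j}^n\inner{\ba_k}{\bx_k-\bu_k}\le386\,\eta Q+\frac C\eta\ln(e+n\eta^2D^2)+C\Big(\frac{nP^2}\eta\Big)^{1/3}.
\]
\end{lemma}
\begin{proof}
\emph{Bounding the potential.} By \eqref{eq:affine} and the choice of $\bx_k$, for $k\ge16$ we have $\Phi_k=\Phi_{k-1}$ if $J_k=J_{k-1}$, and $\Phi_k=\frac12\Phi_{k-1}+\frac12$ otherwise. Since $\Phi_{15}=0$, it follows that $\Phi_n\le1$. Using $n/4^j=n\eta^2D^2$, we get
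\begin{equation}\label{eq:Zupper}
\ln Z_n(j)\le(J_n-j+1)\ln2\le C\ln(e+n\eta^2D^2).
\end{equation}

\emph{Choosing a partition.} Put $\delta_1=D$, $\delta_k=\norm{\bu_k-\bu_{k-1}}$ for $2\le k\le n$, and $\delta_k=0$ for all other integers $k$. For a dyadic interval $I=[s,s+|I|)$, let
\[
I^*=[s-2|I|,s+|I|),\qquad\delta(I^*)=\sum_{k\in I^*}\delta_k,\qquad r_I=\frac1{\eta\sqrt{|I|}}.
\]
Call $I$ \emph{good} if $\delta(I^*)<r_I$, and \emph{bad} otherwise. We consider only the trees whose roots start in $[4^j,n]$. Their intervals lie in $[4^j,2n)$ and have length at most $n$.

Singletons are good, because $3D<1/\eta$. The halves of a good interval are good. Roots are bad, because for a root $1\in I^*$ and $r_I\le D$. Hence the maximal good intervals form a partition $\cL$ of the union of the roots, and each member of $\cL$ has a bad parent.

\emph{Size of the partition.} We count the bad intervals of each length $\ell$. If $1\in I^*$, then $4^j\le s\le3\ell$. There are at most three such intervals per length, and at most $2+\log_2(n/4^j)$ possible lengths.

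Each index lies in three sets $I^*$ with $|I|=\ell$ at most. So the number of bad intervals with $1\notin I^*$ is at most $\min\{2n/\ell,\,3\eta P\sqrt\ell\}$. If $P>0$, sum this over dyadic $\ell$, using the second bound for $\ell\le(n/(\eta P))^{2/3}$ and the first bound otherwise. Both parts are geometric series. Since $|\cL|$ is at most twice the number of bad intervals,
\begin{equation}\label{eq:count}
|\cL|\le C\ln(e+n\eta^2D^2)+C(n\eta^2P^2)^{1/3}.
\end{equation}

\emph{Bounded overlap.} We claim that every $k$ lies in $I^-$ for at most three $I\in\cL$. Suppose that $k\in I^-\cap I_1^-$ with $I,I_1\in\cL$ and $|I_1|\le|I|/8$. The parent $I_2$ of $I_1$ satisfies
\[
I_2^*\subseteq[k-5|I_1|,\,k+3|I_1|)\subseteq I^*,\qquad r_{I_2}\ge r_I.
\]
So $I_2$ is good, which is a contradiction. Thus at most three lengths occur. For each length, at most one dyadic $I$ has $k\in I^-$, and the claim follows.

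\emph{One interval.} Let $I\in\cL$ start no later than $n$. It is not a root, so $I^-\subseteq[1,n]$. Put $\zeta_I=\eta^2\sum_{s\in I^-}\norm{\bx_s-\bu_s}^2$. For $k\in I$ with $k\le n$, the Cauchy--Schwarz inequality gives
\[
\norm{\bar\bx_I-\bu_k}\le\frac1{|I|}\sum_{s\in I^-}\norm{\bx_s-\bu_s}+\delta(I^*)\le r_I\big(\sqrt{\zeta_I}+1\big).
\]
Let $i=i_I\ge0$ be the least integer with $2^i\ge1+\sqrt{\zeta_I}$, so that $4^i\le8(1+\zeta_I)$. The comparators on $I$ lie in the feasible set of $e=(j,I,i)$, and their path length is less than $r_I$. Lemma~\ref{lem:ogd}, with $D'=2R$ and $R\le2^ir_I$, yields
\[
\sum_{k\in I,\,k\le n}\inner{\ba_k}{\bp_{k,e}-\bu_k}\le\big(\tfrac52R+2r_I\big)\sqrt{|I|}\le\frac{5\cdot2^i}\eta.
\]
Now apply $\ln(1+\xi)\ge\xi-\xi^2$, valid for $|\xi|\le1/2$, to the factors of $E_n(e)$. Since $\norm{\bx_k-\bp_{k,e}}^2\le2\norm{\bx_k-\bu_k}^2+8R^2$, we obtain
\begin{equation}\label{eq:leaf}
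\ln E_n(e)\ge\sum_{k\in I,\,k\le n}\Big(\eta\inner{\ba_k}{\bx_k-\bu_k}-2\eta^2\norm{\bx_k-\bu_k}^2\Big)-5\cdot2^i-8\cdot4^i.
\end{equation}
If $I\in\cL$ starts after $n$, then \eqref{eq:leaf} holds trivially with $i_I=0$, and we put $\zeta_I=0$.

\emph{Combining the intervals.} The trees pruned at $\cL$ have at most $2|\cL|$ nodes. In \eqref{eq:tree}, keep the second term at bad intervals and the first term at members of $\cL$. This gives
\[
\ln Z_n(j)\ge\sum_{I\in\cL}\big(\ln E_n(j,I,i_I)-(i_I+3)\ln2\big).
\]
For $i=i_I$ we have $5\cdot2^i+8\cdot4^i+(i+3)\ln2\le16\cdot4^i\le128(1+\zeta_I)$. The bounded overlap gives $\sum_I\zeta_I\le3\eta^2Q$. Hence
\[
\eta\sum_{k=4^j}^n\inner{\ba_k}{\bx_k-\bu_k}\le386\,\eta^2Q+128|\cL|+\ln Z_n(j).
\]
Substituting \eqref{eq:Zupper} and \eqref{eq:count} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arbor}]
Let $p=1+P/D$. If $n<64p$, the regret is at most $Dn\le8D\sqrt{np}$. Otherwise choose $j\ge2$ with $n/(16p)<4^j\le n/(4p)$, so that $\eta_j\asymp\sqrt{p/n}/D$. Since $Q\le nD^2$, Lemma~\ref{lem:rate} bounds the regret on $[4^j,n]$ by $CD\sqrt{np}$. The remaining prefix has length less than $n/4$. Repeating the argument on it, with the same $p$, gives a geometric series and proves \eqref{eq:arbor1}.

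For \eqref{eq:arbor2}, choose $j$ with $\nu/800<\eta_j\le\nu/400$, and write $\eta=\eta_j$. Then $j\ge2$. Lemma~\ref{lem:rate} covers the steps $k\ge4^j$, if there are any. The first $n'=\min\{n,4^j-1\}$ steps satisfy $D\sqrt{n'}\le1/\eta$. By \eqref{eq:arbor1} they contribute at most $C/\eta+C\sqrt{n'DP}$. Finally, the weighted AM--GM inequality gives
\[
\sqrt{n'DP}\le\Big(\frac1\eta\Big)^{1/4}\Big(\frac{nP^2}\eta\Big)^{1/4}\le\frac1\eta+\Big(\frac{nP^2}\eta\Big)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\bu_k$ be a point of $\{\bv_t:t\in\I_k\}$ closest to $\bx_k$. Theorem~\ref{thm:reduction} and $\mu$-strong convexity give
\begin{equation}\label{eq:mainstep}
\SReg_T(\bv_{1:T})\le4\Lambda\sum_{k=1}^N\inner{\ba_k}{\bx_k-\bu_k}-\frac\mu2\sum_{t=1}^T\norm{\bw_t-\bv_t}^2+4\Lambda P_T.
\end{equation}
Each copy of Arbor makes at most $N$ steps, against comparators of path length at most $P_T$. By \eqref{eq:arbor1}, the first term is at most $C\sqrt{V_TD(D+P_T)}$. This is the first entry of $\rate_\mu$.

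Now let $\mu>0$, and apply \eqref{eq:arbor2} to both copies with $\nu=\mu/(8G)\le1/D$. Every epoch except the last has at least $\Lambda/G$ rounds. By the choice of $\bu_k$,
\[
4\Lambda\nu\sum_{k=1}^N\norm{\bx_k-\bu_k}^2\le4G\nu\sum_{t=1}^T\norm{\bw_t-\bv_t}^2+4\Lambda\nu D^2\le\frac\mu2\sum_{t=1}^T\norm{\bw_t-\bv_t}^2+\frac{4\Lambda}\nu.
\]
The quadratic terms in \eqref{eq:mainstep} cancel, which leaves
\[
\SReg_T(\bv_{1:T})\le\frac{C\Lambda}\nu\ln(e+N\nu^2D^2)+C\Lambda\Big(\frac{NP_T^2}\nu\Big)^{1/3}+4\Lambda P_T.
\]
Substituting $N=V_T/\Lambda^2$ and $\nu=\mu/(8G)$ gives the second entry of $\rate_\mu$. The bound on $\DReg_T$ follows from \eqref{eq:DS}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stoch}}\label{app:stoch}
\begin{proof}
Let $\xi_t=\bg_t-\nabla\phi_t(\bw_t)$ and $S=\E[\SReg_T(\bv_{1:T})]$. Then $S\ge\E\sum_t(\phi_t(\bw_t)-\phi_t(\bv_t))\ge0$.

In a finished epoch, either $\norm{\sum_{t\in\I_k}\xi_t}\ge\Lambda/2$ or $\sum_{t\in\I_k}\norm{\nabla\phi_t(\bw_t)}\ge\Lambda/2$. Hence
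\[
V_T\le\Lambda^2+4\sum_{k=1}^N\norm[\Big]{\sum_{t\in\I_k}\xi_t}^2+2\Lambda\sum_{t=1}^T\norm{\nabla\phi_t(\bw_t)}.
\]
The start of the epoch containing $t$ is determined before round $t$. So the cross terms in the middle sum have mean zero, and that sum has mean at most $\sigma^2T$. Smoothness gives $\norm{\nabla\phi_t(\bw_t)}^2\le2\beta(\phi_t(\bw_t)-\phi_t(\bv_t))$. Therefore $\E[V_T]\le\Lambda^2+4\sigma^2T+2\Lambda\sqrt{2\beta TS}$.

By Theorem~\ref{thm:main} and Jensen's inequality,
\[
S\lesssim\sigma\sqrt{\Pi T}+\Lambda(D+P_T)+(\beta\Lambda^2\Pi^2T)^{1/4}S^{1/4}.
\]
Solving for $S$ and applying \eqref{eq:DS} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
\begin{proof}
Write $\bar F_k(t)=\frac1q\sum_{s=t-q+1}^tF_k(\bw_s)$. For $t=(k-1)\Delta+(j-1)q+i$ with $1\le j\le b$ and $1\le i\le q$, define
\[
f_t(\bw_{t-m:t})=\frac1q\Big[\Big(1-\frac{j-1}b\Big)\bar F_k(t-q)-\Big(1-\frac jb\Big)\bar F_k(t)\Big].
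\]
This involves the last $2q\le m+1$ decisions. Each enters through $F_k$ with a coefficient of magnitude at most $1/q^2$, so Assumption~\ref{a:lip} holds. The unary loss is $F_k/(qb)=F_k/\Delta$, so Assumption~\ref{a:grad} holds by \eqref{eq:scales}. This proves (i).

For fixed $k$ and $i$, the sum over $j$ telescopes. The total loss of block $k$ is therefore
\[
\frac1q\sum_{i=1}^q\bar F_k\big((k-1)\Delta-q+i\big)=\sum_{s\in S_k}\theta_sF_k(\bw_s),
\]
where $S_k=[(k-1)\Delta-2q+2,\,(k-1)\Delta]$ and $(\theta_s)_{s\in S_k}$ is a fixed probability vector. Jensen's inequality gives (ii) with $\bx_k=\sum_{s\in S_k}\theta_s\bw_s$. Note that $\bx_1=\bw_1$ by our convention.

For (iii), put $\bv_1=\bu_1$. For $2\le k\le n$, put $\bv_t=\bu_k$ on $[(k-2)\Delta+2,\,(k-1)\Delta+1]$, and put $\bv_t=\bu_n$ afterwards. Since $\Delta\ge2q$, this sequence equals $\bu_k$ on $S_k$, and the identity above applies to it.
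\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $n=\lfloor T/\Delta\rfloor$ and $\nu=\mu\Delta$. By \eqref{eq:scales} we have $n\ge1$, $GT/(14\lambda)\le n\le4GT/\lambda$, and $\nu D\le\Gamma/2$. Put
\[
U=\Gamma D\sqrt n,\qquad y=\frac\Gamma{\nu D\sqrt n}\ge\frac2{\sqrt n},\qquad p=\frac P{14D}\le n,\qquad\psi(y)=y\ln(e+y^{-2}).
\]
If $\mu=0$, every entry of a minimum below that involves $y$ is to be omitted. Substitution shows that
\begin{equation}\label{eq:target}
\rate_\mu(\Lambda GT,P)\asymp U\min\big\{1+p^{1/2},\ \psi(y)+y^{1/3}p^{2/3}\big\}.
\end{equation}

By Lemma~\ref{lem:embed}, it suffices to prove this lower bound for $n$ memoryless losses that are $\Gamma$-Lipschitz and $\nu$-strongly convex. In the leftover rounds $t>n\Delta$ we use the loss $\frac\mu{2q}\sum_{i=0}^{q-1}(\bw_{t-i}-\bu_n)^2$ and the comparator $\bu_n$. This loss satisfies the assumptions, because $\mu D\le G/14\le qL$, and it adds nonnegative regret. The losses and comparators below are random and independent of the learner, so some realization attains the expected regret.

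\emph{First construction.} Let $F_k(x)=\frac\Gamma2\epsilon_kx+\frac\nu2x^2$, with independent uniform signs $\epsilon_k$. The learner's expected loss is nonnegative. Split the steps into $S\le n$ segments, each of length at least $n/(2S)$. On each segment let the comparator be $\pm\rho D$, with sign opposite to the sum of the $\epsilon_k$ there, where $\rho\le1/2$. Its path length is at most $2\rho D(S-1)$. By Khintchine's inequality, the expected regret is at least
\[
\frac\Gamma4\rho D\sqrt{nS}-\frac\nu2n\rho^2D^2\ \ge\ \frac U8\rho\sqrt S\qquad\text{whenever }4\rho\le y\sqrt S.
\]
Taking $S=1$ and $\rho=\frac14\min\{1,y\}$ gives regret at least $\frac U{32}\min\{1,y\}$.

For $p>0$, take instead $\rho=\frac14\min\{1,(y^2p)^{1/3}\}$ and $S=\lceil p/(4\rho)\rceil$. Then $S\le n$, because $p/(4\rho)=\max\{p,(p/y)^{2/3}\}\le n$. The path length is at most $pD\le P$, and $4\rho\le y\sqrt S$ because $64\rho^3\le y^2p$. This gives regret at least $\frac U{32}\min\{p^{1/2},y^{1/3}p^{2/3}\}$.

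\emph{Second construction.} Suppose that $y\le1$. We use a stopped, randomized version of the quadratic adversary of \citet{abernethy08}. Let $k_0=8ny^2$ and $z_1=0$. Let $\epsilon_k$ be a fresh uniform sign if $|z_k|\le D/4$, and zero otherwise. Define
\[
F_k(x)=\frac\Gamma2\epsilon_k(x-z_k)+\frac\nu2(x-z_k)^2,\qquad z_{k+1}=z_k-\frac{\Gamma\epsilon_k}{2\nu(k+k_0)}.
\]
Each step of $z_k$ has size at most $\Gamma/(2\nu k_0)\le D/32$. So $z_k\in\W$, and $F_k$ is $\Gamma$-Lipschitz on $\W$. Also $\E[z_k^2]\le\Gamma^2/(4\nu^2k_0)=D^2/32$, and Chebyshev's inequality gives $\E[\epsilon_k^2]\ge1/2$.

The learner's expected loss is again nonnegative. Completing the square inductively shows that
\[
\frac{\nu k_0}2u^2+\sum_{k=1}^nF_k(u)=\frac{\nu(n+k_0)}2(u-z_{n+1})^2-\sum_{k=1}^n\frac{\Gamma^2\epsilon_k^2}{8\nu(k+k_0)}.
\]
The expected regret against the fixed point $u=z_{n+1}$ is therefore at least
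\[
\frac{\Gamma^2}{16\nu}\ln\Big(1+\frac n{k_0+1}\Big)\ge\frac{Uy}{16}\ln\Big(1+\frac1{9y^2}\Big)\ge c\,U\psi(y).
\]

\emph{Combining the constructions.} The best of these adversaries forces regret at least
\[
c\,U\Big(\min\{1,\psi(y)\}+\min\{p^{1/2},y^{1/3}p^{2/3}\}\Big).
\]
We compare the bracket with \eqref{eq:target}, in three cases.
\begin{itemize}
\item If $\psi(y)\ge1$, then $y$ is bounded below by an absolute constant, so the bracket is at least $c(1+p^{1/2})$.
\item If $\psi(y)<1$ and $p^{1/2}<y^{1/3}p^{2/3}$, then $y<1$ and hence $p>1$. The bracket is at least $(1+p^{1/2})/2$.
\item Otherwise the bracket equals $\psi(y)+y^{1/3}p^{2/3}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
\begin{proof}
A memoryless guarantee for $n$ steps also holds for fewer steps, since we can pad with zero losses and a constant comparator.

We first show that $\mathfrak L_n(P)\ge P/2$. Take $\bx,\bx'\in\W$ and $\bz$ with $\norm{\bz}_*=1$ and $\inner{\bz}{\bx-\bx'}=D$. Use the losses $\pm\bz$ with independent uniform signs for $S=\min\{n,1+\lfloor P/D\rfloor\}\ge P/D$ steps, and zero losses afterwards. Let the comparator pick the better of $\bx$ and $\bx'$ in each of these $S$ steps and then stay put. Its path length is at most $P$, and the expected regret is $SD/2\ge P/2$.

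For the upper bound, run Relay with a learner whose $n$-step regret is arbitrarily close to $\mathfrak L_n(P)$. By \eqref{eq:V} we have $N\le n+1$, so each copy makes at most $n$ steps. Theorem~\ref{thm:reduction} and \eqref{eq:DS} give
\[
\mathfrak M_T(P)\le8\Lambda\,\mathfrak L_n(P)+5\Lambda P\le18\Lambda\,\mathfrak L_n(P)\le36\lambda\,\mathfrak L_n(P).
\]

For the lower bound, let $n'=\lfloor T/\Delta\rfloor$. Apply Lemma~\ref{lem:embed} to the functions $F_k=\Gamma\inner{\ba_k}{\cdot}$, and use zero losses in the leftover rounds. This turns any learner with memory into a memoryless one, and shows that $\mathfrak M_T(P)\ge\Gamma\,\mathfrak L_{n'}(P)$. By \eqref{eq:scales} we have $n\le14n'$, so restarting every $n'$ steps gives $\mathfrak L_n(P)\le14\,\mathfrak L_{n'}(P)$. The claim follows from $\Gamma\ge\lambda/4$.
\end{proof}

\section{Omitted Details for Section~\ref{sec:control} (Non-stochastic Control)}\label{app:control}
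\begin{proof}[Proof of Theorem~\ref{thm:control}]
Below, $C'$ denotes constants that do not depend on $T$ or $H$. We use the norm $\norm M=\sum_i\norm{M^{[i]}}_{\mathrm F}$, whose dual is $\max_i\norm{M^{[i]}}_{\mathrm F}$. Unrolling the dynamics gives
\[
x_t=\sum_{j=1}^{t-1}(A-BK)^{j-1}\Big(w_{t-j}+B\sum_{i=1}^HM_{t-j}^{[i]}w_{t-j-i}\Big).
\]
The vector $\sum_iM^{[i]}w_{s-i}$ has Euclidean norm at most $W\norm M$ for every $M$, and at most $W\kappa_B\kappa^3/\gamma$ for $M\in\M$. Thus $(x_t,u_t)$ is affine in $M_{1:t}$ and bounded by $C'$ on $\M^t$.

It follows that the cost $f_t(M_{1:t})=c_t(x_t,u_t)$ is convex. Its partial gradient in $M_{t-j}$ has dual norm at most $L_j$, where $L_0\le C'$ and $L_j\le C'(1-\gamma)^{j-1}$ for $j\ge1$. Put $G=\sum_{j\ge0}L_j$ and $\lambda=\sum_{j\ge1}jL_j$, both of which are at most $C'$. The unary loss $\ft_t$ satisfies Assumption~\ref{a:grad}, and it can be computed from $c_t$ and the observed disturbances. Every sequence in $\M$ satisfies
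\[
\sum_{t=1}^T\big|f_t(M_{1:t})-\ft_t(M_t)\big|\le\sum_{t=1}^T\sum_{j=1}^{t-1}L_j\norm{M_t-M_{t-j}}\le\lambda\sum_{t=2}^T\norm{M_t-M_{t-1}}.
\]
So \eqref{eq:DS} holds with this $\lambda$, with the path length measured in $\norm\cdot$.

The set $\M$ is a product over the blocks $i$, and block $i$ has Frobenius diameter $D_i\le C'(1-\gamma)^i$. Each block of $\ba_k$ has Frobenius norm at most one, so \eqref{eq:arbor1} applies to every instance of Arbor. Let $P^{[i]}$ be the Frobenius path length of the $i$-th block of the comparators. Theorem~\ref{thm:reduction} and $N\le T$ bound the regret by
\[
C'\sum_{i=1}^H\Big(\sqrt{TD_i(D_i+P^{[i]})}+P^{[i]}\Big).
\]
Finally, $P^{[i]}\le\min\{P_T,D_iT\}\le\sqrt{D_iTP_T}$ and $\sum_i(D_i+\sqrt{D_i})\le C'$. The bound is therefore at most $C'\sqrt{T(1+P_T)}$.
\end{proof}

\end{document}
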